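\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Xp}{\overline X_{\mathrm{priv}}}
\renewcommand{\paragraph}[1]{\subsection*{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
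\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Low-dimensional Private Synthetic Data from a Random Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
He, Strohmer, Vershynin and Zhu gave a polynomial-time method for generating differentially private synthetic data in $[0,1]^d$, with a Wasserstein rate governed by the dimension of an affine subspace near the data. We give a short proof of their guarantee. We retain their private projection and replace their two synthetic data subroutines by a single one, which moves random amounts of mass along the edges of a nearest-neighbor tree. Its error is bounded by the triangle inequality, with no hierarchical partition, chaining or entropy estimate. The proof covers all target dimensions at once, and it removes a dimensional factor from the bound in the range where the bound is nontrivial.
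\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A synthetic dataset is a substitute for sensitive data that can be published once and then analyzed freely. It should resemble the true data while revealing little about any one record. The second requirement is usually expressed as follows.

\begin{definition}[Differential privacy \cite{DR}]
Two datasets of size $n$ are \emph{neighbors} if one is obtained from the other by replacing a single record. A randomized algorithm $\mathcal M$ is \emph{$\e$-differentially private} ($\e$-DP) if
\[
\mathbb P\{\mathcal M(\bX)\in E\}\le e^{\e}\,\mathbb P\{\mathcal M(\bX')\in E\}
\]
for all neighbors $\bX,\bX'$ and all measurable sets $E$.
\end{definition}

We measure resemblance in the 1-Wasserstein distance, which controls all Lipschitz statistics simultaneously. For $n$ arbitrary points in $[0,1]^d$ with $d\ge2$, the best possible error has order $(\e n)^{-1/d}$ \cite{BSV,HVZ}, which is of little use when $d$ is large. He, Strohmer, Vershynin and Zhu \cite[Theorem 1.2]{HSVZ} replaced the exponent $1/d$ by $1/k$ for data near an unknown $k$-dimensional affine subspace. They project the data by private principal component analysis (PCA) and then invoke one of two mechanisms from \cite{HVZ}, according to whether $k=2$ or $k\ge3$. Most of the work behind their theorem lies in the analysis of these mechanisms.

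This paper proves the same guarantee without either mechanism. A $k$-dimensional central section of the cube is a convex body of $\ell^\infty$ diameter $2$, so the first $i$ points of a uniform sample approximate it at scale $i^{-1/k}$. We join the $i$-th point to its nearest neighbor among the first $i/2$. The resulting tree has short edges, which gives accuracy. Indices at least halve at each step toward its root, which gives privacy.

\paragraph{Notation}
A dataset is written as a matrix $\bX=[X_1,\dots,X_n]$ with $n\ge2$, and $\mu_\bX=\frac1n\sum_j\delta_{X_j}$ is its empirical measure. Distances, nearest points and Lipschitz constants refer to the $\ell^\infty$ norm of $\R^d$ unless stated otherwise. For a matrix, $\|\cdot\|$ is the Euclidean operator norm. The $e_i$ are standard basis vectors. The letter $C$ and the symbol $\lesssim$ involve absolute constants only. The target dimension, called $d'$ in \cite{HSVZ}, is denoted by $k$, and we abbreviate $N=\e n$.

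\paragraph{Organization of the paper}
The theorem is stated in Section~\ref{sec:main} and compared with earlier work in Section~\ref{sec:comparison}. Section~\ref{sec:prelim} lists the standard facts that we use. Section~\ref{sec:projection} treats the projection, Section~\ref{sec:tree} treats the tree, and Section~\ref{sec:proof} combines them.

\subsection{Main results}\label{sec:main}

Let
\[
\overline X=\frac1n\sum_{j=1}^nX_j,\qquad
\bM=\frac1{n-1}\sum_{j=1}^n(X_j-\overline X)(X_j-\overline X)^{\mathsf T},
\]
and let $\sigma_1(\bM)\ge\dots\ge\sigma_d(\bM)$ be the eigenvalues of $\bM$.

\begin{theorem}\label{thm:main}
Let $\e>0$ and $2\le k\le d$, and equip $\Omega=[0,1]^d$ with the $\ell^\infty$ metric. Algorithm~\ref{alg:main} is $\e$-DP and runs in polynomial time. For every $\bX\in\Omega^n$, its output $\bY\in\Omega^n$ satisfies
\begin{equation}\label{eq:main}
\E W_1(\mu_\bX,\mu_\bY)\lesssim
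\sqrt{\sum_{i>k}\sigma_i(\bM)}+\sqrt{\frac{k\,d^{2.5}}{\e n}}+\sqrt{\frac dk}\,(\e n)^{-1/k}.
\end{equation}
Moreover, the factor $\sqrt{d/k}$ can be omitted whenever
\begin{equation}\label{eq:range}
\sqrt{d/k}\,(\e n)^{-1/k}\le 1/3 .
\end{equation}
\end{theorem}

\begin{algorithm}[ht]
\caption{Low-dimensional synthetic data}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\bX\in\Omega^n$, privacy parameter $\e$, target dimension $k$.
\State \textbf{(Trivial range)} If \eqref{eq:range} fails, return $n$ copies of $0$.
\State \textbf{(Private covariance)} Let $\bG$ be an upper triangular $d\times d$ matrix with independent $\Lap(9d^2/N)$ entries on and above the diagonal. Put $\bA=\bG+\bG^{\mathsf T}$ and $\widehat\bM=\bM+\bA$.
\State \textbf{(Private mean)} Put $\Xp=\overline X+a$, where $a$ has independent $\Lap(3d/N)$ entries.
\State \textbf{(Projection)} Let $V$ be spanned by orthonormal eigenvectors for the $k$ largest eigenvalues of $\widehat\bM$, and let $\bP$ be the orthogonal projection onto $V$. Put $\widehat X_j=\bP(X_j-\Xp)$.
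\State \textbf{(Subroutine)} Apply Algorithm~\ref{alg:tree} to $V$ and $\widehat\bX$, obtaining $\bS=[S_1,\dots,S_n]$.
\State \textbf{Output:} $Y_j=f(S_j+\Xp)$ for $j\le n$, where $f$ clips each coordinate to $[0,1]$.
\end{algorithmic}
\end{algorithm}

\paragraph{Relation to the original theorem}
The hypotheses, the privacy guarantee and the bound \eqref{eq:main} are those of \cite[Theorem 1.2]{HSVZ}. Apart from the exit in the trivial range, Algorithm~\ref{alg:main} differs from \cite[Algorithm 1]{HSVZ} only in the subroutine that it calls. We make no claim about the two original subroutines, and we use no result of \cite{HSVZ} or \cite{HVZ}. As in \cite{HSVZ}, the output lies in a $k$-dimensional affine subspace before it is clipped. Here it also has exactly $n$ points.

\paragraph{Improved accuracy}
If \eqref{eq:range} fails, every output satisfies \eqref{eq:main}, because $\Omega$ has diameter $1$. In all other cases the third term improves to $(\e n)^{-1/k}$. The discussion in \cite{HSVZ} regards the factor $\sqrt{d/k}$ as necessary because a diagonal section of the cube is larger than a coordinate section. That is true of its Euclidean size, but not of its size in the $\ell^\infty$ metric of the theorem.

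\paragraph{Running time}
As in \cite{HSVZ}, we count operations on real numbers and take eigendecomposition and sampling from standard distributions as available. The worst-case running time is polynomial in $n$, $d$ and $\e n$, hence in $n$ and $d$ for bounded $\e$. The original subroutines also depend on $\e n$, through the sizes of their partitions. We have not tried to match their speed, which is linear in $n$ when $k=2$.

\subsection{Comparison to previous results}\label{sec:comparison}

\paragraph{Private synthetic data}
For $k=2$, the proof in \cite{HSVZ} rests on the private measure mechanism of \cite{HVZ}. This requires a hierarchical partition, a procedure that makes noisy counts consistent, and an analysis of the mass which that procedure moves. For $k\ge3$, it rests on the private signed measure mechanism. This requires chaining for sub-exponential processes, the metric entropy of Lipschitz functions, and a count of lattice points. Section~\ref{sec:tree} replaces both arguments.

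It also avoids a change of norm. In \cite[Proposition 4.3]{HSVZ}, rounding to a lattice of mesh $\delta$ in eigenvector coordinates is charged an error $\delta$. In the ambient $\ell^\infty$ metric, however, a lattice cell has diameter $\sqrt k\,\delta$ when the eigenvectors sum to $\sqrt k\,e_1$. Our subroutine works in the ambient metric throughout.

Other approaches to low-dimensional data do not use PCA. Donhauser et al.\ \cite{Don} obtain the exponent $1/(k+1)$. He \cite{He} and Zare Moayedi et al.\ \cite{ZAYA} obtain $1/k$ from adaptive partitions, the former for $k>2$ and up to a logarithm. These results allow nonlinear structure, but they assume covering or packing conditions on the data, whereas \eqref{eq:main} holds for every dataset.

\paragraph{Noise on trees}
The ingredients of our subroutine have precedents. Privacy budgets that vary geometrically across scales appear in \cite{CPSSY,Ghazi,HVZ}. Adding noise through the incidence matrix of a tree is a case of the matrix mechanism \cite{LHRMM}; see in particular \cite{HMD}. Fitting a measure to noisy measurements by linear programming is used in \cite{Ghazi,HVZ}, and \cite{DHZ} gives a general framework for such fitting. A randomly sampled support is used in \cite{BSV2}. Our tree is a variant of the on-line nearest-neighbor graph \cite{PW}, and Lemma~\ref{lem:nearest} is a standard type of random quantization estimate \cite{GL}. What we add is their combination with the rule that the parent of the $i$-th point has index at most $i/2$. This rule makes a partition unnecessary.

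\paragraph{Private PCA}
Inequality \eqref{eq:pca} below is essentially \cite[Lemma 3.2]{HSVZ}. We derive it by the usual comparison of two maximizers; compare \cite{DTTZ,RW}. We claim no novelty for this step.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential privacy}
Post-processing preserves privacy, and privacy parameters add under adaptive composition \cite{DR}. The laws $\Lap(s)$ on $\R$ and $\Lap_\Z(s)$ on $\Z$ have density and mass function proportional to $e^{-|x|/s}$. The first has second moment $2s^2$ and fourth moment $24s^4$. The second has first absolute moment $1/\sinh(1/s)\le s$.

\begin{lemma}[Laplace mechanism]\label{lem:laplace}
Suppose that $\sum_i|g_i(\bX)-g_i(\bX')|/s_i\le\e$ for all neighbors $\bX,\bX'$. If $\lambda_i\sim\Lap(s_i)$ are independent, then $g(\bX)+\lambda$ is $\e$-DP. For integer-valued $g$, the same holds with $\Lap_\Z(s_i)$.
\end{lemma}

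\begin{proof}
The output has density or mass function proportional to $\exp(-\sum_i|y_i-g_i(\bX)|/s_i)$, with a normalization independent of $\bX$. Passing to a neighbor changes the exponent by at most $\e$.
\end{proof}

\subsection{Wasserstein distance}
The distance $W_1(\mu,\nu)$ is the infimum of $\E\|\xi-\zeta\|_\infty$ over couplings $\xi\sim\mu$, $\zeta\sim\nu$. Equivalently, it is the supremum of $\int\varphi\,d(\mu-\nu)$ over $1$-Lipschitz functions $\varphi$ \cite{Villani}. We need it only for finitely supported measures.

\subsection{Two standard facts}
The first is used only for the running time. In a feasible minimum-cost flow problem with integer supplies and demands, nonnegative costs and no capacities, an integral optimal flow exists and can be found in strongly polynomial time \cite[Chapter 12]{Schrijver}.

The second is the usual bound on the norm of a random matrix \cite[Theorem 2]{Latala}. If a $d\times d$ matrix $\bG$ has independent mean-zero entries with fourth moments at most $b^4$, then
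\begin{equation}\label{eq:norm}
\E\|\bG\|\lesssim b\sqrt d .
\end{equation}
A bound of this kind is also quoted in \cite{HSVZ}. Remark~\ref{rem:cube} shows how to do without it.

\section{Private linear projection}\label{sec:projection}

From now on we assume \eqref{eq:range}, that is, $N\ge(9d/k)^{k/2}$. In particular $N\ge 9d/k\ge9$.

\begin{proposition}\label{prop:moments}
The pair $(\widehat\bM,\Xp)$ is $2\e/3$-DP.
\end{proposition}

\begin{proof}
We have $\bM=\frac1{n(n-1)}\sum_{i<j}(X_i-X_j)(X_i-X_j)^{\mathsf T}$. A record occurs in $n-1$ summands, whose entries lie in $[-1,1]$. Replacing it therefore changes each entry of $\bM$ by at most $2/n$. It changes each entry of $\overline X$ by at most $1/n$. Apply Lemma~\ref{lem:laplace} to the upper triangle of $\bM$, where the noise scales are at least $9d^2/N$, together with $\overline X$. The privacy loss is at most
\[
d^2\cdot\frac2n\cdot\frac N{9d^2}+d\cdot\frac1n\cdot\frac N{3d}\le\frac{2\e}3.\qedhere
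\]
\end{proof}

Put $\bQ=\mathbf I-\bP$ and $Z_j=X_j-\overline X$. The error of the projection will be measured by
\[
\eta_j=\|\bQ Z_j\|_2+\|a\|_2,\qquad \eta=\frac1n\sum_{j=1}^n\eta_j .
\]

\begin{proposition}\label{prop:pca}
We have $\E\eta\lesssim\sqrt{\sum_{i>k}\sigma_i(\bM)}+\sqrt{kd^{2.5}/N}$.
\end{proposition}

\begin{proof}
Let $\bP_*$ project onto $k$ leading eigenvectors of $\bM$. Among orthogonal projections of rank $k$, the projection $\bP$ maximizes the trace against $\widehat\bM$. Hence
\[
\tr(\bP\bM)\ge\tr(\bP\widehat\bM)-k\|\bA\|\ge\tr(\bP_*\widehat\bM)-k\|\bA\|\ge\tr(\bP_*\bM)-2k\|\bA\|.
\]
Subtracting from $\tr\bM$ gives
\begin{equation}\label{eq:pca}
\frac1n\sum_{j=1}^n\|\bQ Z_j\|_2^2\le\tr(\bQ\bM)\le\sum_{i>k}\sigma_i(\bM)+2k\|\bA\|.
\end{equation}
By \eqref{eq:norm}, $\E\|\bA\|\le2\E\|\bG\|\lesssim d^{2.5}/N$. Also $\E\|a\|_2^2=18d^3/N^2\le2kd^2/N$, since $N\ge9d/k$. The claim follows by Cauchy--Schwarz.
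\end{proof}

\section{Synthetic data subroutine}\label{sec:tree}

Fix a $k$-dimensional subspace $V\subseteq\R^d$ and let
\[
K=V\cap[-1,1]^d .
\]
Volumes and uniform distributions are taken in $V$. Algorithm~\ref{alg:tree} rounds the data to random points of $K$ and moves a random number of records across each edge of a tree on these points. This can create negative counts, which it removes by the cheapest further moves along the tree. All ties are broken by fixed rules.

\begin{algorithm}[ht]
\caption{Random tree subroutine}\label{alg:tree}
\begin{algorithmic}
\State \textbf{Input:} the subspace $V$, points $\widehat X_1,\dots,\widehat X_n\in V$, and $\e$.
\State \textbf{(Sampling)} Let $m=\lceil N\rceil$. Draw $z_1,\dots,z_m$ independently and uniformly from $K$ (see Section~\ref{sec:time}).
\State \textbf{(Tree)} For $2\le i\le m$, let $p(i)$ be the index of the point nearest to $z_i$ among $z_1,\dots,z_{\lfloor i/2\rfloor}$, and let $\ell_i=\|z_i-z_{p(i)}\|_\infty$. For $t=(t_2,\dots,t_m)$ write
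\[
\bB t=\sum_{i=2}^m t_i\,(e_i-e_{p(i)})\in\R^m .
\]
\State \textbf{(Counting)} Round each $\widehat X_j$ to the nearest $z_i$. Let $h_i$ be the number of points assigned to the index $i$.
\State \textbf{(Noise)} Put $\widetilde h=h+\bB\lambda$, where $\lambda_i\sim\Lap_\Z(s_i)$ are independent and $s_i=\frac{30}{\e}(m/i)^{1/3}$.
\State \textbf{(Repair)} Find an integer vector $t$ minimizing $\sum_i\ell_i|t_i|$ subject to $\widetilde h-\bB t\ge0$.
\State \textbf{Output:} the dataset $\bS$ that lists $(\widetilde h-\bB t)_i$ copies of $z_i$ for $i=1,\dots,m$.
\end{algorithmic}
\end{algorithm}

The repair problem is feasible, since $t=\lambda$ gives back $h$. The coordinates of any vector in the range of $\bB$ sum to zero, so $\bS$ has exactly $n$ points.

\subsection{Privacy}

\begin{proposition}\label{prop:treeprivacy}
For any fixed $V$ and $z_1,\dots,z_m$, Algorithm~\ref{alg:tree} is $\e/3$-DP.
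\end{proposition}

\begin{proof}
Let $\gamma_i$ be the indicator vector of the path $i,p(i),p(p(i)),\dots$ with the root $1$ omitted; thus $\gamma_1=0$. The indices on this path start at no more than $m$ and at least halve at each step, so
\[
\sum_{l=2}^m\frac{(\gamma_i)_l}{s_l}\le\frac{\e}{30}\sum_{q\ge0}2^{-q/3}<\frac\e6 .
\]
Let $g=\sum_ih_i\gamma_i$. Replacing a record changes $g$ by some $\gamma_i-\gamma_{i'}$, so $g+\lambda$ is $\e/3$-DP by Lemma~\ref{lem:laplace}. By telescoping, $\bB\gamma_i=e_i-e_1$. Therefore $\widetilde h=ne_1+\bB(g+\lambda)$, and the output is a function of $g+\lambda$.
\end{proof}

\subsection{Accuracy}

\begin{lemma}\label{lem:nearest}
For every $x\in K$ and $1\le q\le m$, we have $\E\min_{i\le q}\|x-z_i\|_\infty\le2q^{-1/k}$.
\end{lemma}

\begin{proof}
For $0\le u\le1$, the set $(1-u)x+uK$ is contained in $K$, has volume $u^k\vol K$, and lies within distance $2u$ of $x$. So the minimum exceeds $2u$ with probability at most $(1-u^k)^q$, and it never exceeds $2$. Its expectation is thus at most
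\[
2\int_0^\infty e^{-qu^k}\,du=2\,\Gamma(1+1/k)\,q^{-1/k}\le2q^{-1/k}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:treeaccuracy}
For every fixed input, Algorithm~\ref{alg:tree} satisfies
\[
\E W_1(\mu_{\widehat\bX},\mu_\bS)\le\frac1n\sum_{j=1}^n\dist(\widehat X_j,K)+CN^{-1/k}.
\]
\end{proposition}

\begin{proof}
Let $\nu=\frac1n\sum_ih_i\delta_{z_i}$ be the measure of the rounded data. Applying Lemma~\ref{lem:nearest} to a point of $K$ nearest to each $\widehat X_j$, we get
\[
\E W_1(\mu_{\widehat\bX},\nu)\le\frac1n\sum_{j=1}^n\dist(\widehat X_j,K)+2m^{-1/k}.
\]
The output counts differ from $h$ by $\bB(\lambda-t)$. For any $1$-Lipschitz $\varphi$, it follows that
\[
n\int\varphi\,d(\mu_\bS-\nu)=\sum_{i=2}^m(\lambda_i-t_i)\big(\varphi(z_i)-\varphi(z_{p(i)})\big)
\le\sum_{i=2}^m\ell_i\big(|\lambda_i|+|t_i|\big)\le2\sum_{i=2}^m\ell_i|\lambda_i|,
\]
where the last step holds because $t$ is optimal and $\lambda$ is feasible. Conditioning on $z_i$ and using Lemma~\ref{lem:nearest} with $q=\lfloor i/2\rfloor\ge i/3$ gives $\E\ell_i\le4i^{-1/k}$. The noise is independent of the tree and $\E|\lambda_i|\le s_i$. Hence
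\[
\E W_1(\nu,\mu_\bS)\le\frac{240\,m^{1/3}}{N}\sum_{i=2}^m i^{-1/3-1/k}\le\frac{1440\,m^{1-1/k}}{N}.
\]
Here we bounded the sum by the integral over $[0,m]$ and used $1/3+1/k\le5/6$. Since $N\le m\le2N$, the triangle inequality finishes the proof.
\end{proof}

\subsection{Running time}\label{sec:time}

Only the repair and the sampling need comment. The repair is a minimum-cost flow problem. Give vertex $i$ the supply $\widetilde h_i$, a negative supply being a demand. Join $i$ and $p(i)$ in both directions at cost $\ell_i$, and add an arc of cost zero from every vertex to a sink of demand $n$. If $t_i$ is the net flow from $i$ to $p(i)$, then the flows into the sink form the vector $\widetilde h-\bB t$.

We sample from $K$ by rejection from the Euclidean ball $D=\{x\in V:\|x\|_2\le\sqrt d\}$, which contains $K$. Vaaler's theorem \cite{Vaaler} gives the sharp lower bound on $\vol K$, but a crude count is enough.

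\begin{lemma}\label{lem:volume}
Under \eqref{eq:range}, we have $\vol D\le N^3\vol K$.
\end{lemma}

\begin{proof}
Let $r=\sqrt{d/k}$, so that $D/r$ has radius $\sqrt k$. Round each coordinate of $x\in D/r$ toward zero. The result is a vector $w\in\Z^d$ with $\|x-w\|_\infty\le1$ and $\|w\|_1\le\|w\|_2^2\le k$. Such a vector is a sum of $k$ elements of $\{0,\pm e_1,\dots,\pm e_d\}$, so there are at most $\binom{2d+k}{k}\le(3er^2)^k$ possibilities for it. Two points with the same $w$ differ by an element of $2K$. Thus $(3er^2)^k$ translates of $2K$ suffice to cover $D/r$, and
\[
\frac{\vol D}{\vol K}\le(6er^3)^k\le(3r)^{3k}\le N^3.\qedhere
\]
\end{proof}

Exact sampling therefore takes polynomial time in expectation. For a worst-case bound, we allow $m^4$ trials for each $z_i$ and set $z_i=0$ if they all fail. This cap alters the run with probability at most
\begin{equation}\label{eq:cap}
m(1-m^{-3})^{m^4}\le me^{-m}\le 1/m\le N^{-1/k}.
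\end{equation}

\section{Privacy and accuracy of Algorithm~\ref{alg:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:range} does not involve the records. If it fails, the output is constant and \eqref{eq:main} holds because $W_1\le1$. So assume \eqref{eq:range}. The running time was bounded in Section~\ref{sec:time}.

\emph{Privacy.} The pair $(\widehat\bM,\Xp)$ is $2\e/3$-DP by Proposition~\ref{prop:moments}. The subspace $V$ and the points $z_i$ are obtained from it by post-processing, with or without the cap. Once these are fixed, neighboring datasets have neighboring projections, so $\bS$ is $\e/3$-DP by Proposition~\ref{prop:treeprivacy}. By composition and post-processing, $\bY$ is $\e$-DP.

\emph{Accuracy.} By \eqref{eq:cap} and $W_1(\mu_\bX,\mu_\bY)\le1$, the cap adds at most $N^{-1/k}$ to the expected error. We may thus assume that the sampling is exact. Both vectors
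\[
(X_j-\Xp)-\widehat X_j=\bQ Z_j-\bQ a
\qquad\text{and}\qquad
Z_j-\widehat X_j=\bQ Z_j+\bP a
\]
have Euclidean norm, and hence $\ell^\infty$ norm, at most $\eta_j$. The clipping map $f$ is $1$-Lipschitz and fixes each $X_j$, so the bound on the first vector gives
\[
W_1(\mu_\bX,\mu_\bY)\le W_1\Big(\frac1n\sum_j\delta_{X_j-\Xp},\ \mu_\bS\Big)\le\eta+W_1(\mu_{\widehat\bX},\mu_\bS).
\]
Since $\|Z_j\|_\infty\le1$, the bound on the second gives $\widehat X_j\in(1+\eta_j)K$, and so $\dist(\widehat X_j,K)\le\eta_j$. Applying Proposition~\ref{prop:treeaccuracy} conditionally on $(\widehat\bM,\Xp)$, and then Proposition~\ref{prop:pca}, we conclude that
\[
\E W_1(\mu_\bX,\mu_\bY)\le2\E\eta+CN^{-1/k}
\lesssim\sqrt{\sum_{i>k}\sigma_i(\bM)}+\sqrt{\frac{kd^{2.5}}{N}}+N^{-1/k}.
\]
This is \eqref{eq:main} without the factor $\sqrt{d/k}\ge1$.
\end{proof}

\begin{remark}[Avoiding the quoted norm bound]\label{rem:cube}
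We used \eqref{eq:norm} only in order to keep the Laplace noise of \cite{HSVZ}. One can use the $\ell^\infty$ mechanism of \cite{HT,SU} instead. Let $L=d^2+d$ and add $\rho U$ to $(\bM,\overline X)\in\R^L$, where $U$ is uniform on $[-1,1]^L$ and $\rho>0$ is independent with density proportional to $\rho^Le^{-N\rho/3}$. The density of $\rho U$ at $y$ is proportional to $\int_{\|y\|_\infty}^\infty e^{-N\rho/3}d\rho$, hence to $e^{-N\|y\|_\infty/3}$. Replacing a record changes each entry by at most $2/n$, so this release is again $2\e/3$-DP.

Let $\mathbf U$ be the matrix part of $U$, and take $\bA=\rho(\mathbf U+\mathbf U^{\mathsf T})/2$. For Euclidean unit vectors $v,w$ we have $\E e^{\theta v^{\mathsf T}\mathbf Uw}\le e^{\theta^2/2}$ for all $\theta$. Maximizing over a Euclidean $1/4$-net of the sphere with at most $9^d$ points gives $\E\|\mathbf U\|\le2\sqrt{2\log 81^d}\le6\sqrt d$. Since $\E\rho=3(L+1)/N$, both $\E\|\bA\|$ and $\E\|a\|_2$ are $O(d^{2.5}/N)$. Proposition~\ref{prop:pca} follows when $N\ge d^{2.5}$. For smaller $N$, the second term of \eqref{eq:main} exceeds $1$.
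\end{remark}

\section{Conclusion}

After private PCA, the guarantee of \cite{HSVZ} follows from two properties of one random tree: its $i$-th edge has expected length $O(i^{-1/k})$, and indices decay geometrically along its paths. The subspace enters the analysis of the tree only through the convexity and the diameter of $K$, which is why the factor $\sqrt{d/k}$ disappears. The argument does not address whether the dependence on $d$ in the PCA term is optimal.

\end{document}
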